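\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Efron's monotonicity property for nonlinear statistics\\ of dependent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider random vectors $X$ in $\R^n$, $n\ge2$, with a log-concave and totally positive (MTP$_2$) density. Among $C^2$ statistics $G$ with positive partial derivatives, we determine those that have Efron's monotonicity property for every such $X$. The law of $X$ given $G(X)\le s$ always increases with $s$ if and only if $G$ satisfies an explicit second-order inequality. The law given $G(X)=s$ always increases if and only if $G$ is a function of a weighted sum. The first property also holds, with a quantitative coupling and no smoothness assumption, for every nondecreasing convex submodular $G$. These results come from a necessary and sufficient criterion for stochastic domination that involves only pairs of parallel segments, and so reduces the problem from $\R^n$ to the plane.
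\end{abstract}

\section{Introduction: monotonicity beyond sums}

The starting point is a theorem of Efron \cite{Efron}. Throughout, $\R^n$ is ordered coordinatewise, and all functions are Borel.

\begin{thm}[Efron]
If $X_1,\dots,X_n$ are independent and have log-concave densities, then $\E[\Psi(X)\mid X_1+\dots+X_n=s]$ is nondecreasing in $s$ for every bounded nondecreasing $\Psi$.
\end{thm}

Saumard and Wellner \cite{SW} removed the independence assumption for $n=2$. For a joint density $e^{-\varphi}$, and under domination conditions, they showed that it suffices to have
\begin{equation}\label{SW}
\partial^2_{11}\varphi\ge\partial^2_{12}\varphi
\qquad\text{and}\qquad
\partial^2_{22}\varphi\ge\partial^2_{12}\varphi .
\end{equation}
Their argument rests on a fact special to the plane: given the sum, it is enough to order the two marginals. Further conditions for dependent summands are given by Pellerey and Navarro \cite{PN}.

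Here the variables are dependent, the dimension is arbitrary, and the sum is replaced by a general statistic $G$. Let $\cL_n$ be the set of functions $\rho:\R^n\to[0,\infty)$, not almost everywhere zero, that are log-concave and MTP$_2$. The latter means
\[
\rho(x)\rho(y)\le\rho(x\wedge y)\rho(x\vee y)\qquad(x,y\in\R^n).
\]
This class contains Efron's product densities and many dependent models; see Section~\ref{examples}. Efron's property has two natural forms:
\begin{description}
\item[$(E_=)$] for every bounded nondecreasing $\Psi$, the function $\E[\Psi(X)\mid G(X)=s]$ has a nondecreasing version;
\item[$(E_\le)$] for every such $\Psi$, the function $\E[\Psi(X)\mid G(X)\le s]$ is nondecreasing on $\{s:\PP(G(X)\le s)>0\}$.
\end{description}
The first implies the second. Write $\partial_vG=v\cdot\nabla G$, and use the same notation for second derivatives.

\begin{thm}\label{main}
Let $n\ge2$, and let $G\in C^2(\R^n)$ have everywhere positive partial derivatives.
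\begin{description}
\item[(a)] Property $(E_\le)$ holds for every $X$ with a density in $\cL_n$ if and only if, everywhere on $\R^n$,
\begin{equation}\label{hess}
\partial_iG\;\partial^2_{vv}G\ \ge\ \partial_vG\;\partial^2_{iv}G
\qquad\text{for all $i$ and all $v\ge0$ with $v_i=0$.}
\end{equation}
\item[(b)] Property $(E_=)$ holds for every such $X$ if and only if $G(x)=h(a\cdot x)$ for an increasing function $h$ and a vector $a$ with positive entries.
\end{description}
\end{thm}

So Efron's theorem in its original form singles out weighted sums, while its one-sided form holds for a large class of nonlinear statistics. The classification refers to the whole class $\cL_n$; a particular $X$ may admit further statistics.

Theorem~\ref{main} is deduced from a more general result, Theorem~\ref{general}. Given two weights $f$ and $g$, subject to a regularity assumption, it decides when the law proportional to $g\rho$ dominates the law proportional to $f\rho$ for all $\rho\in\cL_n$. The classical sufficient condition, due to Holley \cite{Holley} (see \cite{KR} for densities), is $f(x)g(y)\le f(x\wedge y)g(x\vee y)$. It makes no use of log-concavity, and it already fails for the indicators of the half-planes $\{x_1+x_2\le s\}$. Our condition is necessary as well as sufficient.

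For indicators of lower sets whose boundaries contain no two comparable points, the condition turns out to be the flexible set order of Quah \cite{Quah} (Theorem~\ref{sets}). Quah introduced that order to compare the \emph{maximizers} of a concave supermodular function under two constraints, and he observed that it applies to sublevel sets of increasing convex submodular functions. We show that the same order governs the entire conditional distributions.

The main tool is a localization lemma, stated in Section~\ref{loc} and proved in Section~\ref{proofs}. It adapts the bisection method of Lov\'asz and Simonovits \cite{LS}. The idea of cutting only along lines of positive slope is taken from Pilipczuk and Wojtaszczyk \cite{PW} and Wojtaszczyk \cite{W}. They used it to prove negative association for generalized Orlicz balls, where the reference measure is a product and the constraint is $\sum_i g_i(x_i)\le1$. Their theorem is recovered and extended to dependent blocks in Section~\ref{negative}. Section~\ref{quant} gives a quantitative coupling for convex submodular statistics.

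\section{Localization along increasing segments}\label{loc}

For probability measures on $\R^n$, write $\mu\preceq\mu'$ if $\mu(\Psi)\le\mu'(\Psi)$ for all bounded nondecreasing $\Psi$. It suffices to test continuous $\Psi$. By Strassen's theorem, $\mu\preceq\mu'$ holds exactly when there is a coupling $(X,X')$ of $\mu$ and $\mu'$ with $X\le X'$; see \cite{KKO}. A \emph{box} is a product of nondegenerate compact intervals. We use the following standard facts.

\begin{description}
\item[(F1)] Products of log-concave MTP$_2$ functions are log-concave and MTP$_2$. If $h:\R\to(-\infty,\infty]$ is convex and $\alpha,\beta\ge0$, then $e^{-h(\alpha x_i-\beta x_j)}$ has both properties. In particular, so do the indicators of boxes and of the half-spaces
\begin{equation}\label{half}
\{x:\alpha x_i-\beta x_j\le\gamma\},\qquad\alpha,\beta\ge0 .
\end{equation}
\item[(F2)] Integrating out coordinates preserves log-concavity \cite{Prekopa} and the MTP$_2$ property \cite{KR}. By (F1), so does convolution with an isotropic Gaussian density. Hence every $\rho\in\cL_n$ supported in a box $B$ is an $L^1$ limit of functions $\rho_k\one_B$, where the $\rho_k\in\cL_n$ are positive and continuous.
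\item[(F3)] Weak limits of log-concave probability measures are log-concave. A log-concave probability measure on a line is a point mass or has a log-concave density \cite{Borell}. Its distribution function is log-concave.
\end{description}

A \emph{needle} is the law of $p+Tv$, where $p\in\R^n$, $v\ge0$, and $T$ has a compactly supported log-concave density. The choice $v=0$ gives a point mass. The restriction $v\ge0$ is essential: nondecreasing functions remain monotone along a needle.

\begin{lem}\label{lemma}
Let $f,g:\R^n\to[0,\infty)$ be locally bounded. Suppose that for every compactly supported $\rho\in\cL_n$, every $i$ and every $a\in\R$,
\begin{equation}\label{marg}
\int_{\{x_i\le a\}}g\rho\ \int f\rho\ \le\ \int_{\{x_i\le a\}}f\rho\ \int g\rho .
\end{equation}
Fix a box $B$, a positive continuous $\rho\in\cL_n$, and $c>0$. Put $u=g-cf$, and let $w$ be bounded on $B$. If
\[
\int_Bu\rho=0\qquad\text{and}\qquad\int_Bw\rho>0,
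\]
then there are $\varepsilon>0$ and probability measures $\mu_k$ on $B$, converging weakly to a needle, such that $\mu_k(u)=0$ and $\mu_k(w)\ge\varepsilon$ for all $k$.
\end{lem}

\section{The monotonicity property for general statistics on $\R^n$}

\subsection{A general result}

Call a closed set $K\subset\R^n$ a \emph{strict lower set} if
\[
y\in K,\quad x\le y,\quad x\ne y\qquad\Longrightarrow\qquad x\in\operatorname{int}K .
\]
Examples are $\R^n$ and the sublevel sets of a continuous function that is strictly increasing in each coordinate. A line with direction $v\ge0$, $v\neq0$, meets the boundary of such a set at most once.

A pair $(f,g)$ is \emph{admissible} if $f=f_0\one_K$ and $g=g_0\one_L$, where $f_0,g_0$ are positive and continuous and $K\subset L$ are strict lower sets. Any two positive continuous functions form an admissible pair. Admissibility is preserved when one coordinate is fixed.

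\begin{thm}\label{general}
For an admissible pair $(f,g)$ on $\R^n$, the following are equivalent.
\begin{description}
\item[(i)] For every $\rho\in\cL_n$ such that $\int f\rho$ and $\int g\rho$ are positive and finite,
\[
\frac{f\rho\,dx}{\int f\rho}\ \preceq\ \frac{g\rho\,dx}{\int g\rho}.
\]
\item[(ii)] The one-dimensional marginals are ordered: \eqref{marg} holds for all compactly supported $\rho\in\cL_n$ and all $i$ and $a$.
\item[(iii)] For every $i$, every needle $\nu$ whose direction satisfies $v_i=0$, and every $\delta>0$,
\begin{equation}\label{needle}
\nu(g)\,\nu^\delta(f)\ \le\ \nu(f)\,\nu^\delta(g),
\end{equation}
where $\nu^\delta$ is the translate of $\nu$ by $\delta e_i$.
\end{description}
\end{thm}

Each instance of \eqref{needle} takes place in a plane spanned by $v$ and $e_i$.

\begin{proof}
Clearly (i) implies (ii): the case $\int f\rho=0$ is trivial, and otherwise $\int g\rho>0$ as well.

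\medskip\noindent
\emph{Step 1: (ii) implies (iii).}
Let $\nu$ be the law of $p+Tv$, with $v_i=0$. We may assume $\nu^\delta(f)>0$. Since $K$ is a lower set, $\nu^r(f)>0$ for $0\le r\le\delta$. Both $\nu^r(f)$ and $\nu^r(g)$ are continuous on this interval. For $v\ne0$ this follows by dominated convergence. For $v=0$ it holds because all the points $p+re_i$ lie in $K$. Set $Q(r)=\nu^r(g)/\nu^r(f)$.

Suppose $Q(0)>Q(\delta)$, and let $a<\delta$ maximize $Q$ on $[0,\delta]$. Let $\mu$ be the law of $p+Tv+Re_i$, where $R$ is uniform on $[a,\delta]$ and independent of $T$. Each coordinate involves at most one of $T$ and $R$, with a nonnegative coefficient. By (F1) and (F2), the convolution of $\mu$ with an isotropic Gaussian therefore has a density in $\cL_n$.

Restrict this density to a box containing the support of $\mu$ in its interior, apply (ii), and let the Gaussian variance tend to zero. The measure $\mu$ charges neither $\partial K\cup\partial L$ nor any hyperplane $\{x_i=\text{const}\}$. Hence, for small $\eta>0$,
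\[
\frac{\int_a^{a+\eta}Q(r)\nu^r(f)\,dr}{\int_a^{a+\eta}\nu^r(f)\,dr}
\le
\frac{\int_a^{\delta}Q(r)\nu^r(f)\,dr}{\int_a^{\delta}\nu^r(f)\,dr}.
\]
The left side tends to $Q(a)$ as $\eta\to0$, while the right side is strictly smaller than $Q(a)$. This contradiction proves (iii).

\medskip\noindent
\emph{Step 2: a consequence of (iii).}
Applying (iii) to point masses, one coordinate at a time, shows that $g/f$ is nondecreasing on $K$. Let $c>0$ and $u=g-cf$. If $u(y)<0$, then $y\in K$, and so $u(x)<0$ for all $x\le y$. On the support of a needle $\nu$ there is thus a point $z$ such that $u\le0$ before $z$ and $u\ge0$ after $z$. For every nondecreasing real function $h$ on this support we get $u\cdot(h-h(z))\ge0$, that is,
\begin{equation}\label{cross}
\nu(uh)\ge h(z)\,\nu(u).
\end{equation}

\medskip\noindent
\emph{Step 3: (iii) implies (ii).}
We use induction on $n$. For $n=1$, integrate the inequality $g(x)f(y)\le f(x)g(y)$ against $\rho(x)\rho(y)$ over $x\le a<y$.

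Let $n\ge2$ and, after relabelling, $i=n$. By (F2), we may take $\rho$ positive and continuous, with all integrals restricted to a box $B'\times I$. Write $f_\alpha=f(\cdot,\alpha)$, and likewise for $g,\rho,K,L$. It suffices to prove, for $\alpha<\beta$, that
\begin{equation}\label{slice}
\int_{B'}g_\alpha\rho_\alpha\int_{B'}f_\beta\rho_\beta
\le
\int_{B'}f_\alpha\rho_\alpha\int_{B'}g_\beta\rho_\beta ,
\end{equation}
since integration over $\alpha\le a<\beta$ then gives \eqref{marg}.

Suppose that \eqref{slice} fails. Then $\int_{B'}f_\beta\rho_\beta>0$, hence $\int_{B'}f_\alpha\rho_\alpha>0$. Define
\[
c=\frac{\int_{B'}g_\alpha\rho_\alpha}{\int_{B'}f_\alpha\rho_\alpha},\qquad
h=\frac{\rho_\beta}{\rho_\alpha},\qquad
u=g_\alpha-cf_\alpha,\qquad
w=(cf_\beta-g_\beta)h .
\]
The function $h$ is positive and continuous, and it is nondecreasing because $\rho$ is MTP$_2$. We have $\int_{B'}u\rho_\alpha=0$ and $\int_{B'}w\rho_\alpha>0$. The pair $(f_\alpha,g_\alpha)$ satisfies (iii) on $\R^{n-1}$, so it satisfies (ii) by induction. Lemma~\ref{lemma} gives measures $\mu_k$ converging to a needle $\nu$ in $\R^{n-1}$, with $\mu_k(u)=0$ and $\mu_k(w)\ge\varepsilon>0$.

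Suppose first that $\nu$ is not a point mass. Then $u$ and $w$ are continuous $\nu$-almost everywhere, so $\nu(u)=0$ and $\nu(w)>0$. The latter forces $\nu(f_\beta)>0$, and hence $\nu(f_\alpha)>0$. Since $\nu(g_\alpha)=c\,\nu(f_\alpha)$, condition (iii) in $\R^n$ yields $\nu(g_\beta-cf_\beta)\ge0$. Now \eqref{cross}, applied in the slice at height $\beta$, gives $\nu(w)\le0$, a contradiction.

Suppose next that $\nu$ is the point mass at $z$. Since $w\le0$ outside the closed set $K_\beta$, we have $(z,\beta)\in K$. By strictness, $(z,\alpha)$ is interior to $K$, and so to $L$. Thus $u$ is continuous at $z$, and $u(z)=0$. By Step 2,
\[
c=\frac{g_0(z,\alpha)}{f_0(z,\alpha)}\le\frac{g_0(z,\beta)}{f_0(z,\beta)} .
\]
Therefore the continuous function $h\cdot\big(cf_0(\cdot,\beta)-g_0(\cdot,\beta)\big)^+$ vanishes at $z$. It dominates $w$, so $\limsup_k\mu_k(w)\le0$, again a contradiction. This proves \eqref{slice}.

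\medskip\noindent
\emph{Step 4: (ii) and (iii) imply (i).}
Let $\Psi$ be bounded, continuous and nondecreasing. We must show that $\int\Psi f\rho\int g\rho\le\int\Psi g\rho\int f\rho$. By truncation and (F2), we may take $\rho$ positive and continuous and integrate over a box $B$ with $\int_Bf\rho>0$. Choose $c$ so that $u=g-cf$ satisfies $\int_Bu\rho=0$. The claim is then $\int_B\Psi u\rho\ge0$.

If it fails, Lemma~\ref{lemma} with $w=-\Psi u$ gives $\mu_k\to\nu$ with $\mu_k(u)=0$ and $\mu_k(\Psi u)\le-\varepsilon$. If $\nu$ is not a point mass, both relations pass to the limit and contradict \eqref{cross}. If $\nu$ is the point mass at $z$, then
\begin{equation}\label{point}
\mu_k(\Psi u)=\mu_k\big((\Psi-\Psi(z))u\big)\longrightarrow0,
\end{equation}
which is also a contradiction.
\end{proof}

By the equivalence of (i) and (ii), it makes no difference whether (i) is required for all $\rho\in\cL_n$ or only for probability densities.

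\subsection{Conditioning on lower sets}

For indicators, the integrals disappear from the criterion altogether.

\begin{thm}\label{sets}
Let $K\subset L$ be strict lower sets in $\R^n$. The following are equivalent.
\begin{description}
\item[(i)] For every $X$ with a density in $\cL_n$ and $\PP(X\in K)>0$, the law of $X$ given $X\in L$ stochastically dominates its law given $X\in K$.
\item[(ii)] For all $x\in K$ and $y\in L$ there is $\theta\in[0,1]$ such that
\begin{equation}\label{exchange}
x+\theta(y-x)^+\in L\qquad\text{and}\qquad y-\theta(y-x)^+\in K .
\end{equation}
\end{description}
\end{thm}

Condition (ii) is Quah's order. Holley's condition is the case in which $\theta=1$ always works.

\begin{proof}
By Theorem~\ref{general}, (i) is equivalent to \eqref{needle} for $f=\one_K$ and $g=\one_L$. For a fixed $v\ge0$ and $M\in\{K,L\}$, write
\[
\ell_M(q)=\max\{t\in[-1,1]:q+tv\in M\}
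\]
when this set is nonempty. If $T\in[-1,1]$ has distribution function $F$, then $\PP(q+Tv\in M)=F(\ell_M(q))$.

Assume (ii). Take a needle $p+Tv$ with $v_i=0$, scaled so that $T\in[-1,1]$, and let $q=p+\delta e_i$. We may assume $\PP(q+Tv\in K)>0$. Put $a=\ell_K(q)$ and $b=\ell_L(p)\ge a$. Apply (ii) to $x=q+av$ and $y=p+bv$, for which $(y-x)^+=(b-a)v$. It gives
\[
a+\theta(b-a)\le\ell_L(q),\qquad b-\theta(b-a)\le\ell_K(p).
\]
Since $F$ is log-concave and nondecreasing,
\[
F(a)F(b)\le F\big(a+\theta(b-a)\big)F\big(b-\theta(b-a)\big)\le F(\ell_L(q))F(\ell_K(p)).
\]
This is \eqref{needle}.

Conversely, assume \eqref{needle}, and let $x\in K$, $y\in L$. Put $p=x\wedge y$ and $v=(y-x)^+$. Then $\ell_L(p)=1$, and $\ell_K(q)\ge0$ for every $q\le x$. Let $F_\lambda$ be the distribution function of the density proportional to $e^{\lambda t}$ on $[-1,1]$. We can move from $p$ to $x$ by increasing, one at a time, coordinates in which $v$ vanishes. So \eqref{needle} gives
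\[
\frac{F_\lambda(1)}{F_\lambda(\ell_K(p))}\le\frac{F_\lambda(\ell_L(x))}{F_\lambda(\ell_K(x))}.
\]
As $\lambda\to\infty$ we have $\lambda^{-1}\log F_\lambda(t)\to t-1$ for $t\in(-1,1]$. Hence
\[
1-\ell_K(p)\le\ell_L(x)-\ell_K(x)\le\ell_L(x).
\]
Since $y-\theta v=p+(1-\theta)v$, the choice $\theta=\ell_L(x)$ satisfies \eqref{exchange}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
We must show that \eqref{hess} is equivalent to \eqref{exchange} for all pairs $K=\{G\le s\}$, $L=\{G\le t\}$ with $s<t$. Let $d\ge0$ and $v\ge0$ have disjoint supports, with $v\ne0$. Wherever it exists, define $\tau(r,\sigma)$ by
\[
G\big(p+rd+\tau(r,\sigma)v\big)=\sigma .
\]
By the implicit function theorem, $\tau$ is $C^2$, with $\partial_\sigma\tau=1/\partial_vG$ and $\partial_r\tau=-\partial_dG/\partial_vG$. Thus
\begin{equation}\label{tau}
\partial_r\partial_\sigma\tau=\frac{\partial_dG\;\partial^2_{vv}G-\partial_vG\;\partial^2_{dv}G}{(\partial_vG)^3}.
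\end{equation}

Assume \eqref{hess}. The numerator in \eqref{tau} is linear in $d$, so it is nonnegative. Let $x\in K$ and $y\in L$. If $y\in K$, take $\theta=0$. Otherwise put $t'=G(y)\in(s,t]$ and
\[
p=x\wedge y,\qquad d=(x-y)^+,\qquad v=(y-x)^+\ne0 .
\]
For $r\in[0,1]$ and $\sigma\in[s,t']$ we have $G(p+rd)\le\sigma\le G(p+rd+v)$. So $\tau(r,\sigma)$ exists and lies in $[0,1]$. Integrating \eqref{tau} over this rectangle gives
\[
\tau(1,t')-\tau(1,s)\ge\tau(0,t')-\tau(0,s)=1-\tau(0,s).
\]
Take $\theta=\tau(1,t')$. Then $G(x+\theta v)=t'\le t$. Also $1-\theta\le\tau(0,s)$, so $G(y-\theta v)\le s$.

Conversely, assume \eqref{exchange}. Fix $p$, $d=e_i$ and a nonzero $v\ge0$ with $v_i=0$, and let $s=G(p)$. For small $r>0$ and $t-s>0$, apply \eqref{exchange} to
\[
x=p+re_i+\tau(r,s)v,\qquad y=p+\tau(0,t)v .
\]
Here $(y-x)^+=\Delta v$ with $\Delta=\tau(0,t)-\tau(r,s)>0$. We obtain $\tau(r,s)+\theta\Delta\le\tau(r,t)$ and $\tau(0,t)-\theta\Delta\le\tau(0,s)$. Adding these inequalities and letting $r\downarrow0$, $t\downarrow s$ gives $\partial_r\partial_\sigma\tau(0,s)\ge0$. By \eqref{tau}, this is \eqref{hess} at $p$.
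\end{proof}

Recall that $G$ is \emph{submodular} if $G(x\vee y)+G(x\wedge y)\le G(x)+G(y)$. The next result needs no smoothness.

\begin{cor}\label{submod}
If $G:\R^n\to\R$ is nondecreasing, convex and submodular, then $(E_\le)$ holds for every $X$ with a density in $\cL_n$.
\end{cor}

\begin{proof}
As $\eta\downarrow0$,
\begin{equation}\label{approx}
\one\Big\{G(x)+\eta\sum_ix_i\le s+\sqrt\eta\Big\}\longrightarrow\one\{G(x)\le s\}\qquad\text{for every }x .
\end{equation}
So we may assume that $G$ is strictly increasing in each coordinate. We check \eqref{exchange} as in \cite{Quah}. Let $G(x)\le s<t$, $G(y)\le t$ and $v=(y-x)^+$. If $G(x+v)\le t$, take $\theta=1$. Otherwise choose $\theta\in[0,1]$ with $G(x+\theta v)=t$. Then
\begin{align*}
t+G(y-\theta v)&\le(1-\theta)\big(G(x)+G(y)\big)+\theta\big(G(x\vee y)+G(x\wedge y)\big)\\
&\le G(x)+G(y)\le s+t .\qedhere
\end{align*}
\end{proof}

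The class $\cL_n$ is invariant under $x\mapsto-x$. Consequently, if $G$ is nondecreasing, concave and supermodular, the law of $X$ given $G(X)\ge s$ increases with $s$.

\subsection{Sums revisited}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Suppose that $(E_=)$ holds for every $X$. Then both $\E[\Psi(X)\mid G(X)\le s]$ and $\E[\Psi(X)\mid G(X)\ge s]$ are nondecreasing in $s$. By reflection, part (a) applies to $G$ and to $x\mapsto-G(-x)$. Hence \eqref{hess} is an equality. Taking $v=e_j$ gives
\[
\frac{\partial^2_{jj}G}{(\partial_jG)^2}=\frac{\partial^2_{ij}G}{\partial_iG\,\partial_jG}\qquad(i\ne j).
\]
So at each point, all entries of the symmetric matrix $\big(\partial^2_{ij}G/(\partial_iG\,\partial_jG)\big)_{i,j}$ coincide. It follows that $\nabla\log(\partial_iG/\partial_jG)=0$ for all $i,j$. Thus $\nabla G$ is everywhere parallel to a fixed positive vector $a$, and $G=h(a\cdot x)$.

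For the converse, we may take $G(x)=a\cdot x$, which satisfies \eqref{hess}. Let $\rho$ be the density of $X$, and let $m_\Psi$ be the density of the image of $\Psi\rho\,dx$ under $G$. The function $\rho e^{\lambda G}$ belongs to $\cL_n$, and for $\lambda>0$ it is integrable on sublevel sets of $G$. By part (a) and Theorem~\ref{general},
\begin{equation}\label{tilt}
s\longmapsto\frac{\int_{-\infty}^s\lambda e^{\lambda(r-s)}m_\Psi(r)\,dr}{\int_{-\infty}^s\lambda e^{\lambda(r-s)}m_1(r)\,dr}
\end{equation}
is nondecreasing. As $\lambda\to\infty$, it converges to $m_\Psi(s)/m_1(s)$ at every common Lebesgue point of $m_\Psi$ and $m_1$ with $m_1(s)>0$. This proves $(E_=)$.
\end{proof}

Theorem~\ref{general} also applies to densities outside $\cL_n$, because they can be absorbed into the weights. In particular, it explains the criterion \eqref{SW}, which is the case $n=2$ of the following condition.

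\begin{cor}
Let $X$ have density $e^{-\varphi}$ with $\varphi\in C^2(\R^n)$, and let $S(x)=\sum_jx_j$. Suppose that $\partial^2_{vv}\varphi\ge\partial^2_{iv}\varphi$ for all $i$ and all $v\ge0$ with $S(v)=1$ and $v_i=0$. Then $(E_=)$ holds for $G=S$.
\end{cor}

\begin{proof}
For $s<t$, take $f=e^{-\varphi}\one_{\{S\le s\}}$ and $g=e^{-\varphi}\one_{\{S\le t\}}$. Inequality \eqref{needle} is immediate for point masses. Any other needle can be written as $p+Tv$ with $S(v)=1$ and $S(p)=0$. Let $\omega$ be the density of $T$, let $v_i=0$, and put
\[
k(r,\sigma)=\omega(\sigma-r)\exp\big\{-\varphi\big(p+r(e_i-v)+\sigma v\big)\big\}.
\]
The first factor is MTP$_2$ in $(r,\sigma)$ by (F1), and the second by hypothesis. Moreover $\nu^r(f)=\int_{-\infty}^sk(r,\sigma)\,d\sigma$, and similarly for $g$. Integrating $k(0,\sigma')k(\delta,\sigma)\le k(0,\sigma)k(\delta,\sigma')$ over $\sigma\le s<\sigma'\le t$ gives \eqref{needle}. Now apply Theorem~\ref{general} with $\rho=e^{\lambda S}$, and let $\lambda\to\infty$ as in \eqref{tilt}.
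\end{proof}

\subsection{Examples}\label{examples}

\subsubsection{Dependent vectors}
A Gaussian density lies in $\cL_n$ when its precision matrix has nonpositive off-diagonal entries. By (F1), $\cL_n$ also contains every density proportional to
\[
\exp\Big\{-\sum_iV_i(x_i)-\sum_{i<j}W_{ij}(x_j-x_i)\Big\},
\]
where the $V_i$ and $W_{ij}$ are convex and may take the value $+\infty$. This includes gradient interface models with convex potentials, uniform laws on order polytopes, and the ordered eigenvalues of $\beta$-ensembles with convex confinement.

\subsubsection{Nonlinear statistics}
Corollary~\ref{submod} applies to $\sum_ig_i(x_i)$ with convex nondecreasing $g_i$. It also applies to the maximum, to the sum of the $k$ largest coordinates, and to nonnegative combinations of all these.

For instance, take a Gaussian vector as above and $G(x)=\sum_ie^{x_i}$. The dependent lognormal variables $e^{X_i}$ are then jointly stochastically increasing in any upper bound imposed on their sum.

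\subsubsection{Brownian motion}
Let $W$ be Brownian motion on $[0,1]$, and let $g:\R\to\R$ be convex and nondecreasing. For every bounded, continuous, nondecreasing functional $\Psi$ on $C[0,1]$,
\[
\E\Big[\Psi(W)\ \Big|\ \int_0^1g(W_r)\,dr\le s\Big]
\]
is nondecreasing in $s$ wherever it is defined. To see this, apply Corollary~\ref{submod} to the vector $(W_{j/N})_{1\le j\le N}$, with Riemann sums and polygonal interpolation. Let $N\to\infty$ at levels that are not atoms of the integral. The remaining levels follow by right continuity.

\subsection{Negative dependence under a shared constraint}\label{negative}

Joag-Dev and Proschan \cite{JP} derived negative association from Efron's theorem. The one-sided property has a similar consequence.

\begin{cor}
Let $X$ and $Y$ be independent, with densities in $\cL_n$ and $\cL_m$. Let $G$ and $H$ each be nondecreasing, convex and submodular, or else $C^2$ with positive partial derivatives and satisfying \eqref{hess}. If the event $A=\{G(X)+H(Y)\le s\}$ has positive probability, then
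\[
\operatorname{Cov}\big(\Psi(X),\Theta(Y)\mid A\big)\le0
\]
for all bounded nondecreasing $\Psi$ and $\Theta$.
\end{cor}

\begin{proof}
We have $\E[\Theta(Y)\mid X,A]=q(G(X))$, where $q(r)=\E[\Theta(Y)\mid H(Y)\le s-r]$ is nonincreasing by $(E_\le)$. Up to a constant, $q$ is a positive mixture of indicators of lower half-lines. It therefore suffices to show that
\[
\E[\Psi(X)\mid A,\,G(X)\le r]\le\E[\Psi(X)\mid A].
\]
Put $Z=s-H(Y)$, $F(z)=\PP(G(X)\le z)$ and $M(z)=\E[\Psi(X)\mid G(X)\le z]$. The function $M$ is nondecreasing by $(E_\le)$. So
\[
\frac{\E[F(Z\wedge r)M(Z\wedge r)]}{\E F(Z\wedge r)}
\le\frac{\E[F(Z\wedge r)M(Z)]}{\E F(Z\wedge r)}
\le\frac{\E[F(Z)M(Z)]}{\E F(Z)} .
\]
The last step is Chebyshev's association inequality, since $F(z\wedge r)/F(z)$ is nonincreasing. The outer terms are the two conditional expectations.
\end{proof}

Take $X$ and $Y$ uniform on boxes in the positive orthant, and let $G$ and $H$ be sums of finite Young functions of the coordinates. This gives the negative association of the absolute coordinates in a generalized Orlicz ball, which is the theorem of \cite{PW}.

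\section{A quantitative form of the monotonicity property}\label{quant}

For sums, a monotone coupling of the levels $s<t$ raises the statistic by exactly $t-s$. Under the one-sided conditioning, the coupling can be chosen so that it never raises the statistic by more.

\begin{thm}
Let $X$ have a density in $\cL_n$, and let $G:\R^n\to\R$ be nondecreasing, convex and submodular. Let $s<t$ with $\PP(G(X)\le s)>0$. There is a coupling $(X^s,X^t)$ of the laws of $X$ given $G(X)\le s$ and given $G(X)\le t$ such that, almost surely,
\[
X^s\le X^t\qquad\text{and}\qquad G(X^t)-G(X^s)\le t-s .
\]
\end{thm}

\begin{proof}
Let $\Psi$ be bounded, continuous and nondecreasing on $\R^{n+1}$, and put $\Psi_r(x)=\Psi(x,r-G(x))$. By Strassen's theorem it suffices to show that $\E\Psi_s(X^s)\le\E\Psi_t(X^t)$. By \eqref{approx}, truncation and (F2), we may assume that $G$ is strictly increasing in each coordinate, and that the density is the restriction to a box $B$ of a positive continuous $\rho\in\cL_n$.

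Let $K=\{G\le s\}$ and $L=\{G\le t\}$. Choose $c\ge1$ so that $u=\one_L-c\one_K$ satisfies $\int_Bu\rho=0$, and put
\[
w=c\Psi_s\one_K-\Psi_t\one_L .
\]
Suppose that $\int_Bw\rho>0$. By Corollary~\ref{submod}, the pair $(\one_K,\one_L)$ satisfies \eqref{marg}. So Lemma~\ref{lemma} gives $\mu_k\to\nu$ with $\mu_k(u)=0$ and $\mu_k(w)\ge\varepsilon$. Since $w\le-\Psi_su$, the argument in \eqref{point} excludes a point mass. Hence $\nu(L)=c\,\nu(K)$ and $\nu(w)>0$, which forces $\nu(K)>0$.

Write $\nu$ as the law of $p+Tv$, where $T$ has support $[0,1]$ and distribution function $F$. Let $[0,a]$ and $[0,b]$ be the parameter intervals corresponding to $K$ and $L$, so that $c=F(b)/F(a)$. The map $R(r)=F^{-1}(cF(r))$ sends the law of $T$ given $T\le a$ to its law given $T\le b$. For $0<r\le a$, log-concavity gives $F(r+b-a)\ge cF(r)$. Therefore
\[
r\le R(r)\le r+b-a .
\]
The function $\Gamma(r)=G(p+rv)$ is increasing and convex, so
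\[
\Gamma(R(r))-\Gamma(r)\le\Gamma(b)-\Gamma(a)\le t-s .
\]
The last inequality is trivial if $a=b$, and otherwise it follows from $\Gamma(a)=s$. Thus $\Psi_t(p+R(r)v)\ge\Psi_s(p+rv)$. Integrating gives $\nu(w)\le0$, a contradiction.
\end{proof}

In particular, if $\Psi$ and $G-\Psi$ are both nondecreasing and $\Psi(X)$ is integrable, then
\[
0\le\E[\Psi(X)\mid G(X)\le t]-\E[\Psi(X)\mid G(X)\le s]\le t-s .
\]

\section{Proof of Lemma~\ref{lemma} and counterexamples}\label{proofs}

\subsection{Proof of the localization lemma}

Put $\varepsilon=\int_Bw\rho\big/\int_B\rho$. If $n=1$, take every $\mu_k$ proportional to $\rho\one_B$; this is already a needle. Let $n\ge2$.

A \emph{cell} is a set with nonempty interior obtained by intersecting $B$ with finitely many half-spaces \eqref{half}. Every cell $P$ is compact, convex and closed under $\wedge$ and $\vee$, and $\rho\one_P\in\cL_n$. Call $P$ \emph{good} if
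\[
\int_Pu\rho=0\qquad\text{and}\qquad\int_P(w-\varepsilon)\rho\ge0 .
\]
The box $B$ is good. Every good cell satisfies
\begin{equation}\label{sign}
\int_{P\cap\{x_i\le a\}}u\rho\le0\qquad\text{for all $i$ and $a$.}
\end{equation}
Indeed, $\int_Pg\rho=c\int_Pf\rho$. If this number is positive, \eqref{sign} is \eqref{marg} for $\rho\one_P$. If it is zero, $u$ vanishes almost everywhere on $P$.

\medskip\noindent
\emph{Cutting a good cell.}
Fix $i<j$ and $(a,b)\in\R^2$. For $\theta\in[0,\pi/2]$, let
\[
H_\theta=\{x:(x_i-a)\cos\theta\le(x_j-b)\sin\theta\}.
\]
The integral $\int_{P\cap H_\theta}u\rho$ is continuous in $\theta$. By \eqref{sign}, it is nonpositive at $\theta=0$, where $H_\theta=\{x_i\le a\}$. It is nonnegative at $\theta=\pi/2$, where $H_\theta=\{x_j\ge b\}$. So it vanishes for some $\theta$.

Both $H_\theta$ and the opposite closed half-space are of the form \eqref{half}. They divide $P$ into two parts, on each of which $u\rho$ integrates to zero. At least one part has nonempty interior and gives $(w-\varepsilon)\rho$ a nonnegative integral. That part is a good cell. Its projection on the coordinate plane $(i,j)$ lies on one side of a line through $(a,b)$.

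\medskip\noindent
\emph{Passing to the limit.}
Enumerate all quadruples $(i,j,a,b)$ with $i<j$ and $a,b$ rational, and perform the corresponding cuts in turn. This produces good cells $B\supset P_1\supset P_2\supset\cdots$. Their intersection $P_\infty$ is nonempty, compact, convex, and closed under $\wedge$ and $\vee$.

No rational point is interior to a projection of $P_\infty$ on a coordinate plane. A convex set of dimension at least two has such a projection with nonempty interior. Hence $P_\infty$ is a segment $[x,y]$, possibly reduced to a point. Its endpoints are comparable: if $x_i<y_i$ and $x_j>y_j$, then $x\wedge y$ would not lie on the segment.

Let $\mu_k$ be the probability measure proportional to $\rho\one_{P_k}$. Then $\mu_k(u)=0$ and $\mu_k(w)\ge\varepsilon$. A subsequence converges weakly to a probability measure carried by $P_\infty$. By (F3), this limit is a needle. \qed

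\subsection{Counterexamples}

None of the following hypotheses can be dropped from Corollary~\ref{submod}, even for $n=2$.

\medskip\noindent
\textbf{Example 1} (log-concavity).
Let $X_1$ and $X_2$ be independent and uniform on $[0,1]$ and $[0,1]\cup[3,4]$, respectively. Their joint density is MTP$_2$. Yet $\E[X_1\mid X_1+X_2\le s]$ equals $1/2$ at $s=2$ and $4/9$ at $s=4$.

\medskip\noindent
\textbf{Example 2} (total positivity).
Let $X$ be a nondegenerate Gaussian pair with $\operatorname{Cov}(X_1,X_1+X_2)<0$. Its density is log-concave, but $\E[X_1\mid X_1+X_2\le s]$ is strictly decreasing in $s$.

\medskip\noindent
\textbf{Example 3} (submodularity).
The statistic $G(x)=x_1+e^{x_1+x_2}$ is convex and has positive partial derivatives. However,
\[
\partial_2G\,\partial^2_{11}G-\partial_1G\,\partial^2_{12}G=-e^{x_1+x_2}<0 .
\]
So $(E_\le)$ fails by Theorem~\ref{main}(a). For $n=2$, the test densities in Step 1 of the proof of Theorem~\ref{general} are products. The property therefore fails already for some pair of \emph{independent} log-concave variables.

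\end{document}
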